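# The Myopic Strategy for Contextual Selection Can Be Inconsistent at Constant Performances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The myopic (integrated knowledge gradient) strategy for contextual selection is consistent for almost every performance function drawn from its Gaussian process prior. We show that, under the same assumptions, this guarantee does not extend to fixed performance functions, even constant ones. We construct an instance with two alternatives, a disconnected compact covariate set in the plane, a stationary anisotropic Hölder covariance, and correctly specified Gaussian noise with continuous, nonconstant variance. One alternative has performance 1 everywhere and the other has performance 0. With any prescribed probability below one, the posterior means diverge polynomially, and the worse alternative is selected forever for nearly the whole population. The instance can be chosen so that this happens throughout a reproducing kernel Hilbert space ball of any prescribed radius.

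## 1. Introduction

### Selection of the best with contextual information

A decision maker must choose among alternatives, such as treatment regimens, whose performances can only be estimated from costly noisy samples. The right choice varies with covariates such as a patient's age. A sampling strategy therefore picks both an alternative and a covariate value, with the aim of learning a decision rule for later use.

Zhang (2019) and Ding, Hong, Shen and Zhang (2022) place Gaussian process (GP) priors on the performances and take the sample with the largest one-step value of information. They prove that the posterior variances vanish, the posterior means converge, and the decision rule is eventually right. Each statement holds almost surely under the prior.

A simulation model, however, has one fixed performance function. The usual next step is to prove consistency for every function that differs from the prior mean by an element of the reproducing kernel Hilbert space (RKHS). We show that this step is impossible under the assumptions of their theorem. The strategy's own sampling decisions create a small bias, the GP reads the bias as a steep trend, and the trend suppresses the samples that would refute it.

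### Related literature

- **Consistency under the prior.** Frazier et al. (2008), Bect et al. (2019) and Ding et al. (2022) allow an exceptional set of prior probability zero. We show that this set can contain an entire RKHS ball.
- **Ranking and selection.** With finitely many independent alternatives and no covariates, the knowledge gradient also works for fixed means (Ryzhov, 2016; Li and Gao, 2022).
- **Bayesian optimization.** Noise-free expected improvement with a fixed Matérn prior is consistent on the RKHS (Vazquez and Bect, 2010; Bull, 2011). Bull's counterexample estimates the prior's parameters, and Yarotsky's (2013) uses an objective outside the RKHS. Wang et al. (2026) obtain linear cumulative regret inside the RKHS, which is a different matter from a wrong final choice. Our prior is fixed, our performances differ from its mean by RKHS functions, and the final choice is wrong.
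- **Bias from adaptive sampling.** Adaptive stopping is known to bias sample means (see Shin et al., 2019). The idea that many small biases can add up in one direction appears in Hamidi and Bayati (2020), where linear Thompson sampling fails for a time exponential in the dimension. Lattimore (2023) and Hu and Simchi-Levi (2026) construct adaptive designs that mislead kernel regression, the latter by steering an estimated linear coefficient. We use the same principle. Here, however, the design is dictated by the myopic strategy, and the error must grow fast enough to block that strategy's exploration at all times.

## 2. Bayesian Formulation and the Myopic Strategy

Two alternatives have performances $\theta_1,\theta_2$ on a compact set $\mathcal X\subset\mathbb R^d$. The priors are independent GPs with means $\mu_i^0$ and covariances $k_i^0$. At time $n=0,1,\dots$ a decision $(i,x)$ returns $\theta_i(x)$ plus independent $\mathcal N(0,\lambda_i(x))$ noise. Let $\mu_i^n,k_i^n$ be the posterior means and covariances after $n$ samples, and put
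$$\Delta^n=\mu_1^n-\mu_2^n,\qquad \tilde\sigma_i^n(v,x)=\frac{k_i^n(v,x)}{\sqrt{k_i^n(x,x)+\lambda_i(x)}} .$$
The expected increase of $\int_{\mathcal X}\max_i\mu_i^n$ from the decision $(i,x)$ is
$$K_n(i,x)=\int_{\mathcal X}\psi\big(\Delta^n(v),\tilde\sigma_i^n(v,x)\big)\,dv,\qquad 
\psi(\Delta,\sigma)=\mathbb E(\sigma Z-|\Delta|)_+=\int_0^{|\sigma|}\phi(\Delta/s)\,ds,$$
where $Z$ is standard normal with density $\phi$. Let $K_n^*=\max K_n$. The myopic strategy attains $K_n^*$. To allow for inexact computation, we call a strategy *near-myopic* if it always attains at least $K_n^*/2$.

With $q=|\Delta/\sigma|$ and $c\ge1$, the two formulas for $\psi$ give
$$|\sigma|\phi(q+2)\le\psi(\Delta,\sigma)\le|\sigma|e^{-q^2/2},\qquad 
\psi(\Delta,c\sigma)\ge e^{(1-c^{-2})q^2/2}\,\psi(\Delta,\sigma).\tag{1}$$

The selected alternative is $\hat\imath_n(x)\in\arg\max_i\mu_i^n(x)$, and the regret is $\mathrm{Reg}_n=\int_{\mathcal X}(\max_i\theta_i-\theta_{\hat\imath_n})$.

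The consistency theorem in Zhang (2019) assumes that $k_i^0$ is a positive, continuous, decreasing function of $|x-x'|$, which we read coordinatewise. It also assumes that $\mu_i^0$ and $\lambda_i$ are continuous and that $\mathcal X$ is compact with nonempty interior. It concludes that, almost surely under the prior, (i) $k_i^n(x,x)\to0$, (ii) $\mu_i^n(x)\to\theta_i(x)$, and (iii) $\hat\imath_n(x)\to\arg\max_i\theta_i(x)$.

## 3. Asymptotic Analysis at Fixed Performances

From now on $\theta_1,\theta_2$ are deterministic. All three conclusions can then fail.

**Theorem 1.** *Let $R\ge0$ and $\beta\in(0,1)$. There is an instance with the following properties.*

- *$\mathcal X\subset\mathbb R^2$ is compact and contains a unit square $B$, and $\mathcal X\setminus B$ has area at most $\beta$.*
- *Both priors have the same stationary covariance $k$, with RKHS $\mathcal H$. It is positive, Hölder continuous, and strictly decreasing to zero in each of $|x_1-x_1'|$ and $|x_2-x_2'|$.*
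- *The prior means are smooth, and $\lambda_1=\lambda_2$ is continuous with values in $[1/2,1]$.*

*Let $\theta_1=1+f_1$ and $\theta_2=f_2$, where $\|f_i\|_{\mathcal H}\le R$. Then $\theta_i-\mu_i^0\in\mathcal H$, and $\theta_1-\theta_2\ge1-\beta$ on $\mathcal X$. Under any near-myopic strategy, with probability at least $1-\beta$:*

*(i) no sample is ever taken in $B$, and $k_i^n(x,x)\ge(1-\beta)k(x,x)$ on $B$ for all $n$;*

*(ii) $\mu_1^n\le-n^{1/9}$ and $\mu_2^n\ge n^{1/9}$ on $B$ for all large $n$;*

*(iii) $\hat\imath_n=2$ on $B$, and hence $\mathrm{Reg}_n\ge1-\beta$, for all $n$.*

The prior means equal $(1,0)$ off $B$ and wrongly favor alternative 2 on $B$. The strategy never corrects this finite error. Since $B$ is never sampled, (i) and (ii) hold whatever the performances are on $B$. In particular, they hold when $\theta_i=\mu_i^0$ exactly.

### Proof sketch

Write $K_n^*\approx e^{-b^2/2}$. The strategy samples a location until the estimated gap times the posterior precision reaches about $b/\sqrt\lambda$. This stopping rule biases the better alternative upward, and the other downward, by about $\sqrt\lambda/b$.

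We place two large groups of locations very close together and give them slightly different noise variances. The GP interprets the difference between their biases as a huge slope. Extrapolated to $B$, the slope makes $|\Delta^n|$ much larger than $b$ there, so sampling $B$ appears worthless.

The bias fades as $b$ grows, so we use infinitely many such pairs of groups, each taking over from the last. Section 4 gives the construction. Section 5 proves by induction on time that the strategy behaves as described.

## 4. The Instance

Fix a small absolute constant $\varepsilon>0$ with $A:=3/(4\varepsilon)\ge1000$. Then take $t_0$ large in terms of $\varepsilon,R,\beta$, and set
$$t_r=t_0^{(1+\varepsilon)^r},\qquad \kappa_r=t_r^{-\varepsilon},\qquad u_r=t_r^{-2A},\qquad \ell_r=t_r^{-4A}.$$

**Covariance.** Let $d_0=t_1^{-30}$, $\eta_0=1$ and $\Lambda_0(s)=e^{-|s|}$. For $l\ge1$ let
$$d_l=t_l^{-1}-t_{l+1}^{-1},\qquad \eta_l=\eta_{l-1}t_l^{-40A},\qquad \Lambda_l(s)=(1-|s|/\eta_l)_+ .$$
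Define
$$k(x,x')=e^{-(x_1-x_1')^2/2}\sum_{l\ge0}d_l\Lambda_l(x_2-x_2').$$
Each summand is positive definite, and $k(x,x)=d_0+1/t_1$. With $A'=40A(1+\varepsilon)/\varepsilon$ we have $\eta_l\ge t_l^{-A'}$. Thus $1-\Lambda_l(s)\le t_l^{1/2}|s|^{1/(2A')}$, and $k$ is Hölder continuous.

**Covariate set.** *Stage* $r\ge1$ has a set of *sites* $Z_r=P_r\cup Q_r$, with $|P_r|=\lceil t_r^{8A}\rceil$ and $|Q_r|=\lceil t_r^{5A}\rceil$. Their second coordinates are $3\eta_r,6\eta_r,\dots,3|Z_r|\eta_r$, in any order. The first coordinate is $0$ on $P_r$ and $\ell_r$ on $Q_r$.

Each site $z\in Z_r$ has a *patch* $I_z$. This is the closed axis-parallel square with lower left corner $(u_r,z_2)$ and area $\exp(-50t_{r-1}^2)$. Call $\{z\}\cup I_z$ a *cell* of stage $r$. On these cells $x_2\le7t_r^{-32A}\eta_{r-1}$.

Let $B=[-2,-1]\times[1,2]$. The set $\mathcal X$ is the union of $B$, all cells, and the origin, which we assign to stage $\infty$. It is compact, and the sites are isolated points.

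**Noise and prior means.** Set $\lambda=1-2\kappa_r$ on $P_r$, $\lambda=1-\kappa_r$ on $Q_r$, and $\lambda=1$ elsewhere. This is continuous on $\mathcal X$. Take a smooth $\chi$ supported in $[1/2,3]$ and equal to 1 on $[1,2]$, and set
$$\mu_1^0(x)=1-t_1^{2A}e^{-x_1^2/2}\chi(x_2),\qquad \mu_2^0=0 .$$
The RKHS of $\Lambda_0$ is the Sobolev space $H^1(\mathbb R)$, so $1-\mu_1^0\in\mathcal H$. Also $|f_i|\le R\sqrt{2/t_1}$. For large $t_0$, this verifies every assertion of Theorem 1 other than (i)–(iii).

## 5. Proof of Theorem 1

The constants in $O(\cdot)$ and $\lesssim$, and those denoted by $C$, are absolute. The estimates hold once $t_0$ is large, and $o(1)$ tends to zero uniformly as $t_0\to\infty$. In a statement about stage $r$, $\tilde O(a)$ denotes a quantity of absolute value at most $t_r^{C\varepsilon}a$. It absorbs $R$ and logarithmic factors. Finitely many constants $C$ occur, none depends on $\varepsilon$ or on time, and we choose $\varepsilon$ so that each satisfies $C\varepsilon\le1/100$.

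### 5.1 Preliminaries

**Decomposing the prior.** Let $g_l$ be independent centered GPs whose covariances are the summands of $k$, and let $\xi=\sum_lg_l$. These serve only as a device for linear algebra. For $W$ in their closed linear span, $\|W\|$ is its standard deviation. For $x$ in a cell of stage $r$, define
$$F(x)=\sum_{l<r}g_l(x),\quad \zeta(x)=\sum_{l\ge r}g_l(x),\quad C_r=\sum_{l<r}g_l(0),\quad D_r=\sum_{l<r}\partial_1g_l(0).$$
On $B$ put $F=g_0$ and $\zeta=\xi-g_0$. Put $C_0=0$.

For $l\ge1$, the following sets are mutually $\eta_l$-separated in the second coordinate: $B$, each cell of a stage at most $l$, and the union of all later stages. Hence the restrictions of $\zeta$ to the different cells and to $B$ are independent. They are also independent of the *coarse* variables, meaning those spanned by all $F(x)$, $g_l(0)$ and $\partial_1g_l(0)$.

In stage $r$ we have $\|\zeta(x)\|^2=1/t_r$. Taylor expansion in $x_1$ and the bounds on $1-\Lambda_l$ give
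$$\|F(x)-C_r-x_1D_r\|\lesssim x_1^2+t_r^{-16A},\qquad \|F(v)-F(z)\|+\|\zeta(v)-\zeta(z)\|\lesssim u_r\quad(v\in I_z).\tag{2}$$

**Posterior identities.** Suppose the first $n$ samples were all taken at sites. For $z\in Z_r$, let $m_{iz}$ be the number of samples of alternative $i$ at $z$. Let $S_{iz}$ be the sum of their noise terms divided by $\lambda(z)$, and put
$$\omega_{iz}=m_{iz}/\lambda(z),\qquad w_{iz}=t_r+\omega_{iz},\qquad \pi_{iz}=t_r\omega_{iz}/w_{iz}.$$
We omit $i$ when it is fixed. Write $\mathrm{Cov}_n$ and $\mathrm{sd}_n$ for covariance and standard deviation given noisy observations of $\xi$ at these locations, treated as fixed. The regression formulas give
$$\mathrm{Cov}_n(W,W')=\mathrm{Cov}(W,W')-\sum_z\omega_z\mathrm{Cov}(W,\xi(z))\,\mathrm{Cov}_n(\xi(z),W').\tag{3}$$
Taking $W=\zeta(z)$ and rearranging,
$$\mathrm{Cov}_n(\xi(z),W')=\frac{t_r}{w_z}\big[\mathrm{Cov}_n(F(z),W')+\mathrm{Cov}(\zeta(z),W')\big].\tag{4}$$
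In particular $k^n(z,z)=1/w_z+(t_r/w_z)^2\,\mathrm{sd}_n(F(z))^2$. If $h$ sites of $Z_r$ have been sampled, averaging one observation from each shows that
$$\mathrm{sd}_n(C_r)\lesssim h^{-1/2}+\ell_r.\tag{5}$$

Write $f_i(x)=\mathrm{Cov}(\xi(x),\Phi_i)$ with $\|\Phi_i\|\le R$. Let $\hat W$ be the posterior mean of $W$ when the observations consist of the noise terms alone. By linearity,
$$\mu_i^n(x)=\mu_i^0(x)+f_i(x)-\mathrm{Cov}_n(\xi(x),\Phi_i)+\hat\xi(x),\tag{6}$$
and the two middle terms are $o(1)$. The normal equations read $\hat W=\sum_z\alpha_z\mathrm{Cov}(W,\xi(z))$ with $\alpha_z=S_z-\omega_z\hat\xi(z)$. Since $\hat\zeta(z)=\alpha_z/t_r$,
$$\alpha_z=\frac{t_rS_z}{w_z}-\pi_z\hat F(z),\qquad \hat\xi(z)=\frac{S_z+t_r\hat F(z)}{w_z}.\tag{7}$$
Finally, set
$$Y=\sum_z\alpha_zF(z),\qquad y=\|Y\|,\qquad \gamma_r=\sum_{z\in Z_r}\alpha_z,\qquad p_r=\ell_r\sum_{z\in Q_r}\alpha_z .$$
For coarse $W$ we have $\hat W=\mathrm{Cov}(W,Y)$, so $|\hat W|\le\|W\|y$. The number $p_r$ measures the slope induced by stage $r$.

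**A good event for the noise.** Generate a separate noise sequence for each pair $(i,z)$, and let $S_{iz}(m)$ be the value of $S_{iz}$ after $m$ samples. With probability $1-o(1)$, the following hold for all $r$, all $i$ and all times.

- **(N1)** $|S_{iz}(m)-S_{iz}(m')|\le\sqrt{m-m'}\,\log(t_r+m)$ for $z\in Z_r$ and $0\le m'<m$.
- **(N2)** $|\sum_{z\in Z_r}S_{iz}|\le\sqrt h\,\log(t_r+h)$, where $h=\sum_{z\in Z_r}m_{iz}$.
- **(N3)** While all counts in $Z_r$ are at most $t_r^2$, the averages of $S_{iz}$, $S_{iz}^2-\omega_{iz}$ and $S_{1z}S_{2z}$ over $P_r$, and over $Q_r$, are at most $t_r^{-10}$ in absolute value.

The first two follow from sub-Gaussian tail bounds and a union bound, since the summands are conditionally Gaussian with variance at most 2.

For (N3), truncate each count at $\lfloor t_r^2\rfloor$. Each of the three expressions is then a martingale in $n$ with second moment $O(t_r^4)$. Martingales at different sites never move at the same time, so they are orthogonal. Doob's inequality bounds the failure probability by $O(t_r^{24}/|Q_r|)$, which sums to $o(1)$.

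We work on this event. The rest of the proof is deterministic.

### 5.2 The induction

Define a clock by
$$b_{-1}=\tfrac34t_1,\qquad b_n=\max\Big\{b_{n-1},\sqrt{2\log(1/K_n^*)}\Big\}.$$
At time $n$ write $b=b_{n-1}$, and define the *phase* $j\ge0$ by $2t_j\le b<2t_{j+1}$. The *current* stages are $j+1$ and, if $j\ge1$, also $j$.

Let $\delta_r=1+\mathrm{Cov}(C_r,\Phi_1-\Phi_2)=1+o(1)$. For $z\in Z_r$, define a target, an index, and an approximate index by
$$T_z(b)=\frac1{\delta_r}\sqrt{\frac{(b^2-100t_{r-1}^2)_+}{\lambda(z)}},\qquad J_{iz}=\frac{w_{iz}\Delta^n(z)}{\delta_r},\qquad V_z=w_{1z}+\frac{S_{1z}-S_{2z}}{\delta_r}.$$
The target takes one value $T_P$ on $P_r$ and one value $T_Q$ on $Q_r$, and $T_P\ge(1+\kappa_r/2)T_Q$.

A sample $(i,z)$ in stage $r$ is *early* if fewer than $t_r^{30}$ sites of $Z_r$ had been sampled for alternative $i$ before it. A site is *regular* if it has received no early sample and $|\mathrm{Cov}(\zeta(z),\Phi_i)|\le t_r^{-2}$ for both $i$. By Bessel's inequality, the last condition fails at no more than $2R^2t_r^3$ sites. So only $O(t_r^{30})$ sites of $Z_r$ are ever irregular.

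Call time $n$ *good* if the following hold.

- **(G1)** $b_n\le2b$.
- **(G2)** If $b_n>b$, then $J_{iz}\ge T_z(b_n)-\log b$ for both $i$ and every site of a current stage.
- **(G3)** The decision is $(i,z)$ for a site $z$ of a stage at most $j+1$, and $m_{iz}+1\le b^{1+2\varepsilon}$.
- **(G4)** If that stage is current and the sample is not early, then $m_{iz}\le m_{3-i,z}$ and $J_{iz}\le T_z(b_n)+1$.

In Steps 1–4 we assume that all times before $n$ are good and prove that $n$ is good. By induction, the lemmas are available at earlier times as well.

Every past sample in a current stage $r$ was taken while that stage was current. Its counts are therefore $\tilde O(t_r)$, and $|m_{1z}-m_{2z}|\le1$ at its regular sites. By (N1), discarding irregular sites changes the averages in (N3) by only $O(t_r^{-10})$.

### Step 1: Rough bounds on the posterior

**Lemma 1.** *For either alternative:*

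*(a) For $1\le r\le j$, we have $\omega_z\ge t_r/2$ on $Z_r$ and $\mathrm{sd}_n(C_r)\lesssim\ell_r$. Also $\mathrm{sd}_n(C_{j+1})\lesssim t_j^{-1/2}$.*

*(b) For $1\le r\le j+1$ and $z\in Z_r$, we have $|\gamma_r|\lesssim t_r^{15}(1+y)$ and*
$$|\hat C_r|+|\alpha_z|/t_r\le\tilde O(t_r^{-1/2})+O(t_r^{-3A}y),\qquad |p_r|\le\tilde O(t_r^{A+1/2})+O(t_r^{1-2A}y).$$

*(c) $Y=\sum_r(\gamma_rC_r+p_rD_r)+Y'$ with $\|Y'\|\le t_1^{-2A}(1+y)$. Moreover $y\lesssim b^{16}+\sum_r|p_r|$ and $y\le t_{j+1}^{A+1}$.*

*(d) Let $r$ be current, $z\in Z_r$ and $v\in I_z$. Then $\Delta^n(v)=\Delta^n(z)+O(b^{-10})=1+o(1)$. If $z$ is regular, then*
$$J_{iz}=V_z+\tilde O(1+t_rE_r),$$
*where $E_r$ is the sum of $|\hat C_r|+\mathrm{sd}_n(C_r)$ over both alternatives. Also $E_r=\tilde O(t_r^{-1/2})$.*

*Proof.* (a) Let $n'<n$ be the first time with $b_{n'}\ge2t_r$. By (G1), its phase is $r-1$. At that time, (G2) and part (d) give $w_z\ge(2-o(1))t_r$. Now use (5) and $\|C_{j+1}-C_j\|^2=d_j\le1/t_j$.

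(b) By (N1), $S_z/w_z=\tilde O(t_r^{-1/2})$ whatever the count. So (7) gives $|\alpha_z|\le t_r(1+y)$.

Take the coarse variable $W=g_{r-1}(0)/d_{r-1}-g_r(0)/d_r$, for which $\|W\|\lesssim t_r^{15}$. Its covariance with $\xi(z)$ is zero in earlier stages, $1+O(z_1^2+t_r^{-32A})$ in stage $r$, and $O(t_{r'}^{-32A})$ in a later stage $r'$. Hence $\hat W=\gamma_r+O(1+y)$, which bounds $\gamma_r$.

By (2), $\hat F(z)=\hat C_r+O(\ell_ry)$ on $Z_r$. For $r\le j$, sum (7) over $Z_r$ and divide by $\sum\pi_z\ge|Z_r|t_r/3$. This gives
$$|\hat C_r|\le\tilde O(t_r^{-1/2})+O(\ell_ry).$$

Now let $r=j+1$ and $\Pi=\sum_{Z_r}\pi_z$. Among sampled sites, $g_j(0)$ is correlated only with those of $Z_r$, with covariance $d_jc_z$, where $c_z=1+O(\ell_r^2)$. So $\hat C_r-\hat C_j=d_j\sum_{Z_r}c_z\alpha_z$, that is,
$$\hat C_r\Big(1+d_j\sum c_z\pi_z\Big)=\hat C_j+d_j\sum\frac{c_zt_rS_z}{w_z}+O(d_j\Pi\,\ell_ry).$$
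The counts are $\tilde O(t_r)$. Hence $c_zt_rS_z/w_z=S_z+\tilde O(\omega_zt_r^{-1/2})$ and $\sum\omega_z=\tilde O(\Pi)$. By (N2), the sum on the right is $\tilde O(\sqrt\Pi+\Pi t_r^{-1/2})$. Since $d_j\sqrt\Pi/(1+d_j\Pi)\le\sqrt{d_j}$, we obtain
$$|\hat C_r|\le|\hat C_j|+\tilde O(t_r^{-1/2})+O(\ell_ry).$$
As $\ell_j\le t_{j+1}^{-3A}$, the bound on $\hat C_r$ holds for every $r\le j+1$. The bounds on $\alpha_z$ and $p_r$ follow from (7).

(c) By (2),
$$\|Y'\|\lesssim(1+y)\sum_rt_r\big(|Q_r|\ell_r^2+|Z_r|t_r^{-16A}\big)\lesssim t_1^{1-3A}(1+y).$$
The variables $g_0(0),\dots,g_j(0)$ are orthogonal to each other and to every $D_r$. So $\sum\gamma_rC_r$ is the projection of $Y-Y'$ onto their span. By (b), its norm is at most
$$\|Y'\|+\sum_{l\le j}|\hat C_{l+1}-\hat C_l|/\sqrt{d_l}\le O(b^{16})+o(1)y .$$
This gives the first bound on $y$. Substituting the bound on $p_r$ gives the second.

(d) For current $r$, part (c) gives $u_ry\le b^{-100}$. So (a) and (b) give the bound on $E_r$ and $\alpha_z=\tilde O(\sqrt{t_r})$. The first assertion follows from (2), (6) and (7). For regular $z$, these equations and (4) give
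$$\Delta^n(z)=\delta_r+S_{1z}/w_{1z}-S_{2z}/w_{2z}+\tilde O(E_r+t_r^{-2}).$$
Multiply by $w_{iz}/\delta_r$ and use $|w_{1z}-w_{2z}|\le2$. ∎

In Lemmas 2 and 3, fix a current stage $r$ and drop the subscript from $t_r,\kappa_r,\delta_r$. Let $\langle\cdot\rangle_P$ and $\langle\cdot\rangle_Q$ be averages over the regular sites of $P_r$ and $Q_r$.

The bound on $\gamma_r$, together with $\alpha_z=\tilde O(\sqrt t)$ and $|Q_r|/|P_r|\lesssim t^{-3A}$, gives $\langle\alpha\rangle_P=O(t^{-10})$. By (7),
$$\hat C_r\,\langle\omega/w\rangle_P=\langle S/w\rangle_P+O(t^{-10}).\tag{8}$$

### Step 2: Each site is sampled up to its target

**Lemma 2.** *Every regular $z\in Z_r$ satisfies*
$$V_z=\max\{T_z(b),t\}+\tilde O(\sqrt t).\tag{9}$$
*If $T_P(b)<(1+\kappa/3)t$, no regular site of $Q_r$ has been sampled. Otherwise the error in (9) is $\tilde O(1)$.*

*Proof.* By (N1), one sample changes $V_z$ by $\tilde O(1)$. Over a period in which $m_{1z}$ rises by $h$, the change in $V_z$ is at least $h-\tilde O(\sqrt{h+2})\ge-\tilde O(1)$. Thus $V_z$ never falls more than $\tilde O(1)$ below an earlier value, including its initial value $t$.

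For the upper bound, an unsampled site has $V_z=t$. Otherwise let $n'$ be the time of its last sample. Then (G4) and Lemma 1(d) give
$$V_z\le T_z(b_{n'})+\tilde O(1+tE_r(n')).\tag{10}$$

For the lower bound we may assume $T_z(b)>t$. Then $b>b_{-1}$, so $b=b_{n''}>b_{n''-1}$ for some $n''<n$. By (G1), stage $r$ was current at time $n''$. So (G2) gives
$$V_z\ge T_z(b)-\tilde O(1+tE_r(n'')).\tag{11}$$
Since $E_r=\tilde O(t^{-1/2})$ at both times, (9) follows.

Comparing (9) and (10) shows that $T_z(b_{n'})\ge\max\{T_z(b),t\}-\tilde O(\sqrt t)$. For $z\in Q_r$ this forces $T_P(b_{n'})\ge(1+\kappa/3)t$, which proves the second assertion.

Now suppose $T_P(b)\ge(1+\kappa/3)t$. For either type of site, each time $h\in\{n',n''\}$ used above satisfies $T_P(b_h)\ge(1+\kappa/4)t$. By (G2) and (9) at time $h$,
$$T_P(b_h)\le\max\{T_P(b_{h-1}),t\}+\tilde O(\sqrt t).$$
Hence $T:=T_P(b_{h-1})\ge(1+\kappa/5)t$.

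At time $h$, (9) gives $w_{iz}=T+\tilde O(\sqrt t)$ at all regular sites of $P_r$. Consequently $\langle\omega/w\rangle_P\gtrsim\kappa$, and $\langle S/w\rangle_P=\langle S\rangle_P/T+\tilde O(1/t)=\tilde O(1/t)$ by (N3). All these sites have been sampled, so (5) and (8) give $E_r(h)=\tilde O(1/t)$. Insert this into (10) and (11). ∎

### Step 3: The stopping bias creates a slope

Put $s_1=1$ and $s_2=-1$.

**Lemma 3.** *For alternative $i$ we have $s_ip_{j+1}\ge-t_{j+1}^{A-1+C\varepsilon}$. If $j\ge1$, then also $s_ip_j\ge t_j^{A-C\varepsilon}$.*

*Proof.* If $T_P<(1+\kappa/3)t$, then $r=j+1$. Only irregular sites contribute to $p_r$, so $|p_r|\le1$.

Otherwise consider either group, $P_r$ or $Q_r$. Let $T=\max\{T_z(b),t\}$, $a=T-t$ and $U_z=(S_{1z}-S_{2z})/\delta$. At regular sites Lemma 2 says
$$w_{iz}=T-U_z+\tilde O(1).$$
With (N1), this implies $\omega_{iz}=\tilde O(a+1)$ and $S_{iz}=\tilde O(\sqrt{a+1})$. Therefore
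$$1/w_{iz}=1/T+U_z/T^2+\tilde O(t^{-2}).$$
By (N3), $\langle\omega_i\rangle=a+\tilde O(1)$ and $\langle S_iU\rangle=s_ia/\delta+\tilde O(1)$. It follows that
$$\Big\langle\frac{S_i}{w_i}\Big\rangle=\frac{s_ia}{\delta T^2}+\tilde O\Big(\frac{\sqrt{a+1}}{t^2}\Big),\qquad 
\Big\langle\frac{\omega_i}{w_i}\Big\rangle=\frac aT+\tilde O\Big(\frac{\sqrt{a+1}}t\Big).\tag{12}$$

For $P_r$ we have $a\ge\kappa t/3$, so (8) gives
$$\hat C_r=\frac{s_i}{\delta T_P}+\tilde O(t^{-3/2}).$$

Now let $T$ and $a$ refer to $Q_r$, so that $T_P\ge(1+\kappa/3)T$. By (7) and (12),
$$\frac{s_i\langle\alpha\rangle_Q}{t}=\frac a{\delta T}\Big(\frac1T-\frac1{T_P}\Big)+\tilde O\Big(\frac{\sqrt{a+1}}{t^2}\Big)
\ \ge\ \frac{t^{-C\varepsilon}a-t^{C\varepsilon}\sqrt{a+1}}{t^2}.$$
After enlarging $C$, the right side is at least $-t^{-2+C\varepsilon}$ for every $a\ge0$. If $r=j$, then $a\ge0.9t$ and it is at least $t^{-1-C\varepsilon}$.

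To obtain $s_ip_r$, multiply by $t\ell_r$ times the number of regular sites of $Q_r$. This factor is $(1+o(1))t^{A+1}$. The irregular sites contribute at most 1. ∎

**Lemma 4.** *On the patches of stages $r\le j+1$ we have $\Delta^n\ge1/2$, and $\Delta^n\ge b^2$ if $u_r\ge b^{-100}$. On $B$ we have $\Delta^n\le-b^2$. If $j\ge1$, then $s_i\mu_i^n\le-b^{0.95A}$ on $B$.*

*Proof.* Current stages have $u_r<b^{-100}$ and are covered by Lemma 1(d). If $j=0$, then $|\hat\xi|\le y\le t_1^{A+1}$ on $B$, and the prior mean dominates in (6).

Let $j\ge1$ and fix $i$. Because $A\varepsilon=3/4$, both $t_{j+1}^{A-1}$ and $t_{j-1}^{A+1/2}$ equal $t_j^{A-1/4+O(\varepsilon)}$. Lemmas 1(b) and 3 therefore give
$$p:=\sum_r(s_ip_r)_+\ge s_ip_j\ge t_j^{A-1/10},\qquad \sum_r(s_ip_r)_-\le t_j^{A-1/5}+O(t_1^{1-2A}y).$$
Lemma 1(c) now gives $y\lesssim p$. Also $d_0p\ge t_j^{A-31}\ge b^{0.96A}$.

For $1\le r\le j$, Lemma 1(c) gives
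$$\hat D_r=\sum_{r'}p_{r'}\|D_{\min(r,r')}\|^2+O(\|Y'\|).$$
The weights lie between $d_0$ and $\|D_r\|^2$, and the weight of $p_j$ is $\|D_r\|^2$. After multiplication by $s_i$, the positive terms sum to at least $\tfrac12(d_0p+\|D_r\|^2s_ip_j)$. The negative terms and the error total at most $\|D_r\|^2t_j^{A-1/5}+O(t_1^{1-2A}p)$. Hence
$$s_i\hat D_r\ge d_0p/3 .$$

For $v\in I_z$ in stage $r\le j$ we have $|\hat\zeta(v)|\le|\alpha_z|/t_r$. So (2) and Lemma 1(b) give
$$s_i\hat\xi(v)\ge u_rd_0p/3-O(t_r^{-3A}p)-o(1)\ge u_rd_0p/4-o(1).$$

For $v\in B$, Lemma 1(c) gives
$$\hat\xi(v)=\mathrm{Cov}(g_0(v),Y)=e^{-v_1^2/2-v_2}\big(\hat C_1+v_1\hat D_1\big)+O(\|Y'\|).$$
Since $-2\le v_1\le-1$, we get $-s_i\hat\xi(v)\gtrsim d_0p$. Apply (6) to both alternatives. ∎

### Step 4: The next decision

**Lemma 5.** *Time $n$ is good.*

*Proof.* **The clock.** Let $b^*=\sqrt{2\log(1/K_n^*)}$, and let $z$ be a site of a current stage $r$. We have $k_i^n(z,z)\ge1/w_{iz}$ and $w_{iz}\le b^2$. By (2), for $v\in I_z$,
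$$\tilde\sigma_i^n(v,z)\ge\frac1{\sqrt{\lambda(z)w_{iz}^2+w_{iz}}}-O(b^{-100})\ge\frac1{\sqrt{\lambda(z)}\,(w_{iz}+3)}.\tag{13}$$
Bound $K_n^*$ below by the contribution of $I_z$ to $K_n(i,z)$. By (1) and Lemma 1(d),
$$b^{*2}-100t_{r-1}^2\le\big(\delta_r\sqrt{\lambda(z)}\,J_{iz}+O(1)\big)^2+O(\log b).$$
This proves (G2).

Now take $r=\max(j,1)$ and $z$ regular. Then $J_{iz}\le(4/3+o(1))b$ by (9) and Lemma 1(d), and $t_{r-1}=o(1)b$. This proves (G1), so $K_n^*\ge e^{-2b^2}$.

**Where the gain comes from.** Call a stage $r\le j+1$ *live* if $u_r<b^{-100}$. Let $(i,x)$ be the decision. Let $N$ be the set of points $v$ in live patches with $|\tilde\sigma_i^n(v,x)|>1/(8b)$.

The patches beyond stage $j+1$ have total area at most $e^{-12b^2}$. By Lemma 4 and (1), the integrand of $K_n(i,x)$ is at most $e^{-8b^2}$ on $B$ and on the remaining patches outside $N$. Hence
$$\int_N\psi\big(\Delta^n(v),\tilde\sigma_i^n(v,x)\big)\,dv\ge K_n^*/4 .\tag{14}$$

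Since $\Delta^n\ge1/2$ on $N$, (1) and (14) give a comparison principle. There is no decision $(i',x')$ and no $\rho\in(0,1]$ such that, for all $v\in N$,
$$|\tilde\sigma_{i'}^n(v,x')|\ge(1+\rho)|\tilde\sigma_i^n(v,x)|\quad\text{and}\quad\rho\ge100\,\tilde\sigma_i^n(v,x)^2.\tag{15}$$
Such a decision would have gain at least $e^6K_n^*/4$.

For $v\in I_z$ in a live stage $r$, (2) and (4) give
$$k_i^n(v,x)=\frac{t_r}{w_z}\big[\mathrm{Cov}_n(C_r,\xi(x))+\mathrm{Cov}(\zeta(z),\xi(x))\big]+O(b^{-100}).\tag{16}$$
The second covariance vanishes unless $x$ is in the cell of $z$. We claim that the first is $O(b^{-10})$, except possibly in the following case:

> (E) $r=j+1$, fewer than $t_r^{30}$ sites of $Z_r$ have been sampled for alternative $i$, and $x$ lies in stage $j+1$ or later.

By Lemma 1(a) and (5), it remains to treat $r=j+1$ with $x$ in $B$ or in a stage at most $j$. For $j=0$, use $\|C_1\|=t_1^{-15}$. For $j\ge1$, we have $\mathrm{Cov}(g_j(0),\xi(x))=0$. With $c_z$ as in Step 1, (3) and (4) show that $c=\mathrm{Cov}_n(C_{j+1},\xi(x))$ satisfies
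$$c=\mathrm{Cov}_n(C_j,\xi(x))-d_j\sum_{z\in Z_{j+1}}c_z\pi_z\big(c+O(\ell_{j+1})\big).$$
Thus $c=O(\ell_j)$, and the claim follows.

**The location is a site.** The set $N$ is nonempty by (14). So $x$ lies neither in $B$ nor in a stage $r\le j$ that is not live. Moreover, $N$ lies in a single stage $r$, which is the stage of $x$ if that is live and is $j+1$ otherwise. On $N$ we have $|\tilde\sigma_i^n(v,x)|\le\mathrm{sd}_n(\xi(v))\lesssim t_{r-1}^{-1/2}$. So $\rho=\kappa_r/5$ meets the second condition in (15).

Suppose $x$ lies in a live patch $I_z$. Replacing $x$ by $z$ changes posterior covariances by $O(b^{-100})$ and lowers $\lambda$ by at least $\kappa_r$. Then $(i,z)$ satisfies (15), which is impossible.

Suppose $x$ lies beyond stage $j+1$. Then (E) holds, so some $z'\in P_{j+1}$ is unsampled for alternative $i$. At both $x$ and $z'$, the sum $\sum_{l>j}g_l$ is independent of $C_{j+1}$ and of the observations. The sum $\sum_{l\le j}g_l$ is within $O(u_{j+1})$ of $C_{j+1}$ in norm. So at both points the first covariance in (16) is $\mathrm{sd}_n(C_{j+1})^2+O(b^{-100})$. It follows that $k_i^n(v,z')\ge|k_i^n(v,x)|-O(b^{-100})$ on $N$. Also
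$$\lambda(z')+k_i^n(z',z')\le1-2\kappa_{j+1}+O(1/t_j),\qquad \lambda(x)\ge1-2\kappa_{j+2}.$$
Since $\kappa_{j+2}=o(1)\kappa_{j+1}$, the decision $(i,z')$ satisfies (15), which is again impossible.

**The count and the index.** We now know that $x=z$ is a site of a live stage $r$. If the sample is early, then $r=j+1$. For $v\in N$,
$$\frac1{8b}\le2\,\mathrm{sd}_n(\xi(v))\,\mathrm{sd}_n(\xi(z))\lesssim(t_j\omega_{iz})^{-1/2}.$$
So $m_{iz}\lesssim b^2/t_j\lesssim b^{1+\varepsilon}$.

If the sample is not early, then $N\subset I_z$, and (4) and (16) give
$$\tilde\sigma_i^n(v,z)=\big(\lambda(z)w_{iz}^2+w_{iz}\big)^{-1/2}+O(b^{-10})\qquad(v\in I_z).\tag{17}$$
So $w_{iz}\lesssim b$. This proves (G3) in both cases.

Finally, suppose the stage is current and the sample is not early. If $m_{iz}>m_{3-i,z}$, then (13) and (17) show that $(3-i,z)$ satisfies (15) with $\rho=1/(3w_{iz})$. Hence $m_{iz}\le m_{3-i,z}$.

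By (1), (14) and $K_n^*\ge e^{-b_n^2/2}$, some $v\in I_z$ has
$$\big(\Delta^n(v)/\tilde\sigma_i^n(v,z)\big)^2\le b_n^2-100t_{r-1}^2 .$$
With (17) and Lemma 1(d), this gives $J_{iz}\le T_z(b_n)+1$ and proves (G4). ∎

### Completing the proof

Every time is good, so $B$ is never sampled. On $B$, the field $\zeta$ is independent of $F$ and of all observations. Hence $k_i^n(x,x)\ge1/t_1=(1-o(1))k(x,x)$ there, which is (i). Lemma 4 gives (iii).

By (G3),
$$n\le2b^{1+2\varepsilon}\sum_{r\le j+1}|Z_r|\le b^{8.1A}.$$
So $b\to\infty$, and eventually $j\ge1$. Since $0.95/8.1>1/9$, Lemma 4 gives (ii). ∎

## 6. Comparison with Other Guarantees

In this section the instance is arbitrary, with two alternatives, compact $\mathcal X$, continuous prior means and covariances, and continuous positive noise variances.

We use one elementary fact: under any strategy, the posterior variance at the pair about to be sampled tends to zero. To see this, cover $\mathcal X$ by finitely many sets on which prior increments have standard deviation at most $\eta$. After $h$ samples of an alternative in one of these sets, its posterior standard deviation there is at most $\eta+\sqrt{\max\lambda_i/h}$.

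The first comparison shows that an example of this kind requires divergence.

**Proposition 2.** *Under a near-myopic strategy and for any observations, if $k_i^n(x,x)\not\to0$, then $|\Delta^n|\to\infty$ in measure on a neighborhood of $x$ in $\mathcal X$.*

*Proof.* The gain of a decision is at most a constant times the posterior standard deviation there. So the fact above gives $K_n^*\to0$. The variances $k_i^n(x,x)$ decrease to a positive limit, and the functions $k_i^n(\cdot,x)$ are equicontinuous by the Cauchy–Schwarz inequality. Hence $\tilde\sigma_i^n(v,x)\ge c>0$ for all $n$ and all $v$ in a neighborhood $U$ of $x$. Thus $\int_U\psi(\Delta^n(v),c)\,dv\to0$, which gives the claim. ∎

Under the prior, $\mathbb E\int|\Delta^n|$ is bounded, so Fatou's lemma excludes such divergence at interior points. In our instance the variance on $B$ therefore does vanish for almost every draw from the prior.

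The second comparison concerns the two benchmarks in Zhang (2019). Successive allocation takes the alternatives in turn with uniformly drawn covariates. Large-variance-first maximizes the posterior variance.

**Proposition 3.** *If $\theta_i-\mu_i^0$ lies in the RKHS of $k_i^0$ for both $i$, then $\mathbb E\,\mathrm{Reg}_n\to0$ under either benchmark.*

*Proof.* Neither design depends on the observations, so the standard bias and variance bounds apply. Given the design, the squared bias of $\mu_i^n(x)$ is at most $\|\theta_i-\mu_i^0\|^2k_i^n(x,x)$, with the RKHS norm. Its variance is at most $k_i^n(x,x)$.

Under large-variance-first, $\max_{i,x}k_i^n(x,x)\to0$ by the fact above. Under successive allocation, every neighborhood of almost every $x$ is almost surely sampled infinitely often, so $k_i^n(x,x)\to0$ there. Since $\mathrm{Reg}_n\le\sum_i\int|\mu_i^n-\theta_i|$, dominated convergence finishes the proof. ∎

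Both benchmarks therefore succeed at every pair of performances in Theorem 1.

## 7. Concluding Remarks

The qualification "almost surely under the prior" cannot be removed from the consistency theorem for the myopic strategy. Under its assumptions, neither smoothness of the performances, nor a uniform gap between them, nor RKHS membership is sufficient.

The instance is built for this purpose. Its covariance is anisotropic and rough in one coordinate, its covariate set has infinitely many components, its noise variance is not constant, and its parameters are very large. We prove nothing about Matérn or squared exponential priors on a box. Any guarantee for fixed performances in those settings must use structure beyond the assumptions of the Bayesian theorem.
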